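# Quantum Channel Certification against Hidden Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel certification usually assumes that the uses of the black box are independent copies of one channel. We study the cost of certifying this assumption along with the channel. A device should apply a known channel $\mathcal N$ at each of $k$ consecutive steps, but it may carry an arbitrary hidden quantum memory that is reset only between runs. The task is to decide whether it is correct or $\varepsilon$-far from correct in the strategy distance.

For fixed $\mathcal N$ with output dimension at least $2$ and fixed $\varepsilon\in(0,2)$, we show that the number of runs is polynomial in $k$ if $\mathcal N$ is an isometry and exponential otherwise. For every extremal channel the exponent is $\max_\rho\min\{H(E),I(R:E)\}$, where $E$ is the environment and $R$ purifies the input $\rho$.

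The following results are for testers with no quantum memory between runs. For a non-extremal channel the exponent is twice the maximal entropy exchange, provided that some maximizing input does not gain entropy in the channel. In particular, a Pauli channel with error distribution $p$ needs $e^{2kH(p)+o(k)}$ runs. For the remaining channels we determine the exponent within a factor $3/2$. For a unitary gate in dimension $d\ge2$ and $\varepsilon\le1$, the complexity is $\Theta(kd/\varepsilon^2)$, whereas the classical analogue needs $\Omega(d^k)$ runs.

## 1 Introduction

Fawzi, Flammarion, Garivier and Oufkir [FFGO23] studied how many uses of a black box are needed to check that it implements a given quantum channel. They treated unitary channels and the completely depolarizing channel, and asked how the complexity depends on the specified channel in general. In their model the box has no memory.

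A certified gate or communication line is then used many times in a row. Coding theorems and simple noise models describe this by independent copies of the channel, which a test of single uses cannot justify. The environment of one use may stay in the device and act on later uses. We therefore ask for a certificate that no interaction with the device, over $k$ consecutive steps, can tell it apart from $k$ independent uses of $\mathcal N$.

Classically this is infeasible even for the identity channel on $d$ symbols. A device can behave correctly on all input sequences except one secret password, and finding the password takes $\Omega(d^k)$ runs. This is Moore's combination lock [Moo56]. A quantum device cannot record its inputs without disturbing them, so it can listen for a password only through the noise that the specification allows. We show that this restriction leads to single-letter formulas for the cost of certification.

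**Contribution.** Throughout, $\mathcal N$ has output dimension at least $2$. Let $S(\rho)$ be the entropy of the environment on input $\rho$, known as the entropy exchange, and let $g(\rho)=H(\mathcal N(\rho))-H(\rho)$ be the entropy gain. With $x_+=\max\{x,0\}$, set
$$S_{\max}=\max_\rho S(\rho),\qquad C_\theta=\max_\rho\,[\,S(\rho)-\theta\, g(\rho)_+\,]\quad(0<\theta\le1).$$
The *exponent* is the growth rate of $\frac1k\log(\text{number of runs})$ as $k\to\infty$, for fixed $\mathcal N$ and $\varepsilon\in(0,2)$. A tester is *incoherent* if it keeps only classical information between runs.

For every extremal channel, such as amplitude damping, we prove that the exponent is $C_1$ (Thm. 3.3). It is attained by a test that treats each step separately, and quantum memory does not improve it. For isometries the exponent vanishes, and we find the incoherent complexity up to a constant factor when $d_{\rm in}\ge2$ and $\varepsilon\le1$ (Thm. 3.4).

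A non-extremal channel lets the device conceal its reaction to the password as well. For incoherent testers the exponent then lies between $2C_{1/2}$ and $2C_{1/4}$ (Thms. 4.1 and 4.2). These bounds differ by a factor of at most $3/2$. Both equal $2S_{\max}$ under the condition
$$\text{some maximizer }\rho\text{ of }S\text{ satisfies }g(\rho)\le0.\tag{$\star$}$$
All Pauli channels satisfy $(\star)$. Finally, every non-isometric channel needs exponentially many runs, even for general testers (Cor. 4.4).

| Specification $\mathcal N$ | Testers | Result |
|---|---|---|
| isometric, $d_{\rm in}\ge2$, $\varepsilon\le1$ | incoherent | $\Theta(kd_{\rm in}/\varepsilon^2)$ runs |
| extremal | incoherent or general | exponent $C_1$ |
| non-extremal, with $(\star)$ | incoherent | exponent $2S_{\max}$ |
| non-extremal | incoherent | exponent in $[2C_{1/2},\,2C_{1/4}]$ |
| non-extremal | general | exponent in $[C_{1/2},\,2C_{1/4}]$ |

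*Table 1. Certifying $k$ consecutive uses of $\mathcal N$. The upper bounds are non-adaptive across runs, and the lower bounds allow adaptivity.*

**Related work.** For memoryless boxes and incoherent strategies, [FFGO23] obtained the complexity $\Theta(d/\varepsilon^2)$ for unitary channels in trace distance, and $\tilde\Theta(d_{\rm in}^2d_{\rm out}^{1.5}/\varepsilon^2)$ for non-adaptive certification of the depolarizing channel. Rosenthal et al. [RAS+24] extended the latter upper bound to all channels. Chen, Wang and Zhang [CWZ26] settled the unitary case in diamond distance, and their incoherent result is the unitary case of Thm. 3.4 with $k=1$. Ghosh, Jackson and Datta [GJD26] proved lower bounds for coherent testers of the depolarizing channel.

Devices with memory and their operational distance were formalized in [GW07, CDP08, Gut12]. Bai et al. [BWZ+22] efficiently find the causal order of such a device when its Kraus rank is small. Nöller et al. [NMKG24] certify gates under a bound on the memory of the device. We make no such promise about the unknown device, and we know of no earlier determination of the exponents above.

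The closest information-theoretic result is due to Winter [Win04]. He showed that the identification capacity of a nontrivial channel with coherent feedback is twice its maximal output entropy. For the complementary channel of $\mathcal N$ this is $2S_{\max}$, and a user signalling to a hidden memory is in exactly his feedback setting. The two problems have different answers in general, as Table 1 shows. Other borrowed techniques are credited where they are used.

## 2 Preliminaries

All spaces are finite dimensional and logarithms are natural. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator or Euclidean norm. Identity tensor factors are often omitted.

**Channels.** The channel $\mathcal N$ maps $A=\mathbb C^{d_{\rm in}}$ to $B=\mathbb C^{d_{\rm out}}$, with $d_{\rm out}\ge2$. Fix linearly independent Kraus operators $K_1,\dots,K_{d_E}$ and the isometry $V=\sum_aK_a\otimes|a\rangle:A\to B\otimes E$. The complementary channel $\mathcal N^c(\rho)=\operatorname{Tr}_BV\rho V^\dagger$ then maps full-rank states to full-rank states.

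The channel is *isometric* if $d_E=1$. It is *extremal* if it is not a proper mixture of two different channels. By Choi's theorem [Cho75], it is extremal if and only if the operators $K_a^\dagger K_b$ are linearly independent.

We have $S(\rho)=H(\mathcal N^c(\rho))$. If $R$ purifies $\rho$, then
$$g=H(E|R)=-H(E|B),\qquad S-g=I(R:E)\ge0 .$$
Thus $S$ is concave, $g$ is convex and $g_+\le S$. It follows that
$$C_1=\max_\rho\min\{H(E),I(R:E)\},\qquad \tfrac12S_{\max}\le C_{1/2}\le C_{1/4}\le\tfrac32C_{1/2}.$$

**Devices and users.** A *device* $\mathbf W$ is a sequence of isometries $W_j:A\otimes F_{j-1}\to B\otimes F_j$ for $1\le j\le k$, with $F_0=\mathbb C$. The memories $F_j$ are hidden and have arbitrary dimension. The ideal device $\mathcal N^{[k]}$ has $F_j=E^{\otimes j}$ and applies $V$ at each step.

A *user* is a sequence of isometries $U_0:\mathbb C\to A\otimes T_1$ and $U_j:B\otimes T_j\to A\otimes T_{j+1}$. After $j$ steps the joint state is
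$$\Psi_j=W_jU_{j-1}\cdots W_1U_0\in F_j\otimes B\otimes T_j .$$
For the ideal device we call this vector $\psi_j$, and we call its marginal on $E^{\otimes j}$ $\omega_j$. The strategy distance is
$$d_{\rm st}(\mathbf W,\mathcal N^{[k]})=\sup_{\text{users}}\big\|\operatorname{Tr}_{F_k}\Psi_k\Psi_k^\dagger-\operatorname{Tr}_{E^{\otimes k}}\psi_k\psi_k^\dagger\big\|_1 .$$
For $k=1$ it is the diamond distance.

**Testers.** A tester must distinguish
$$H_0:d_{\rm st}(\mathbf W,\mathcal N^{[k]})=0\qquad\text{vs.}\qquad H_1:d_{\rm st}(\mathbf W,\mathcal N^{[k]})\ge\varepsilon$$
with error probability at most $1/3$. A *run* is one execution of the $k$ steps, starting from a fresh hidden memory.

- An **incoherent tester** performs one *experiment* per run, that is, a user followed by a measurement. The choice of experiment may depend on earlier outcomes. We write $N_k$ for the least number of runs that suffices.
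- A **general tester** may also keep quantum memory between runs and interleave their steps. We write $N_k^*\le N_k$ for its least number of runs.

## 3 Testing identity to an extremal channel

Let $\rho>0$ have the purification $\varphi\in A\otimes R$, with $R\cong A$. Let $\Gamma$ project onto the span of the vectors $K_a\varphi$ in $B\otimes R$.

> **Algorithm 1 (support test).** In each run and at each step, send the $A$ part of a fresh copy of $\varphi$ and measure $BR$ with $\{\Gamma,I-\Gamma\}$. Accept if and only if every outcome is $\Gamma$.

The ideal device always passes. To analyze other devices, we must compare the environment states that this test produces with those that an arbitrary user can produce. The next two lemmas do this in the two directions, and they hold for every channel.

**Lemma 3.1.** *Let $\theta\in(0,1]$ and $\eta>0$. There are a state $\rho>0$ and $s\in(0,1)$ such that, with $\sigma_j=\mathcal N^c(\rho)^{\otimes j}$ and $p=1/(1-\theta s)$, every user satisfies*
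$$\big\|\sigma_j^{-s/2}\omega_j\sigma_j^{-s/2}\big\|_p\le e^{js(C_\theta+\eta)}\qquad\text{for all }j\ge0 .$$

**Lemma 3.2 (passwords).** *Fix a state $\rho$ and $\eta>0$, and let $n=\ell^2$. There are a random $n$-step user and a random orthonormal family $\{v_i\}$ in $E^{\otimes n}$ with the following properties as $\ell\to\infty$.*

1. *Measure $E^{\otimes n}$ with the projectors $v_iv_i^\dagger$ and their complement, whose outcome we call $\perp$. With probability $1-o(1)$, the outcome is not $\perp$ and the user guesses it by measuring its own registers.*
2. *For large $\ell$, $\ \big\|\mathbb E\sum_iv_iv_i^\dagger\big\|\le e^{-n(S(\rho)-g(\rho)_+-\eta)}$.*
3. *For large $\ell$, $\ \big\|\mathbb E\sum_i(v_iv_i^\dagger)^{\otimes2}\big\|\le e^{-n(2S(\rho)-g(\rho)_+-\eta)}$.*

The user of Lem. 3.2 scrambles the outputs it receives and feeds them back into the device. This returns its share of the entanglement to the environment, except for an excess of $g(\rho)_+$ per step. The proofs are in App. A.1 and B.1.

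**Theorem 3.3.** *If $\mathcal N$ is extremal and $0<\varepsilon<2$, then*
$$\lim_{k\to\infty}\tfrac1k\log N_k=\lim_{k\to\infty}\tfrac1k\log N_k^*=\max_\rho\min\{H(E),I(R:E)\}.$$

**Sketch of the proof.** By extremality, a step that rarely fails the support test is close to $V$ followed by an isometry on the hidden side. So a user can see a deviation only by steering the memory to states on which the test fails noticeably. Lem. 3.1 shows that Alg. 1 reaches such states with probability at least about $e^{-kC_1}$. Conversely, a device that deviates only after receiving the password of Lem. 3.2 is triggered with probability about $e^{-kC_1}$ per run. The full proof is in App. A.2 and B.2.

For amplitude damping with parameter $\gamma$, concavity and phase covariance reduce the maximum to diagonal inputs. With $H_2$ the binary entropy, the exponent is
$$\max_{0\le q\le1}\Big[H_2(\gamma q)-\big(H_2((1-\gamma)q)-H_2(q)\big)_+\Big].$$

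Isometric channels are extremal and have $C_1=0$. For them a sharper statement holds, proved in App. A.3 and B.4.

**Theorem 3.4.** *If $\mathcal N$ is isometric, then $N_k=O(kd_{\rm in}/\varepsilon^2)$. If also $d_{\rm in}\ge2$ and $\varepsilon\le1$, then $N_k=\Theta(kd_{\rm in}/\varepsilon^2)$. The constants are universal.*

## 4 Testing identity to a non-extremal channel

A non-extremal channel can be written as $\frac12(\mathcal N_++\mathcal N_-)$ with $\mathcal N_+\ne\mathcal N_-$. A device can react to a password by choosing these signs in a prearranged way. It then never produces an outcome that is impossible under $H_0$. The tester has to detect a small bias instead of a rare event, and this is the source of the factor $2$ below.

**Theorem 4.1.** *If $\mathcal N$ is not extremal and $0<\varepsilon<2$, then*
$$\liminf_{k\to\infty}\tfrac1k\log N_k\ge2C_{1/2},\qquad\liminf_{k\to\infty}\tfrac1k\log N^*_k\ge C_{1/2}.$$

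The proof is in App. B.3.

For the upper bound, a *probe* of length $j$ and size $r$ is a user that stops after $j$ steps and applies a contraction from its registers into $\mathbb C^r$. Running two probes in superposition reveals the inner products between the hidden states they create. App. C constructs, from $\mathcal N$, families $\mathcal F_j$ of distributions over probes.

> **Algorithm 2 (interference test).** Draw $j\in[k]$ and $\mu,\mu'\in\mathcal F_j$ uniformly, and draw one probe from each of $\mu$ and $\mu'$. Run the two probes in superposition repeatedly, and certify the resulting state in the $2$-norm. Repeat this procedure with the schedule of precisions in App. C.4. Accept if and only if all the state tests accept.

**Theorem 4.2.** *For every channel $\mathcal N$ and $0<\varepsilon<2$,*
$$\limsup_{k\to\infty}\tfrac1k\log N_k\le2C_{1/4}.$$

**Sketch of the proof.** We choose probes whose hidden states approximately span, with controlled coefficients, everything a user can create in the ideal device. The test verifies the Gram matrix of these probes and of their one-step extensions. Each approximate linear relation among them then also holds in the unknown device, and errors add up only linearly in $k$. Checking access sequences together with their one-step extensions is the idea of classical conformance testing [Vas73, Cho78]. That method needs a bound on the number of hidden states, which interference makes unnecessary. The full proof is in App. C.

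**Corollary 4.3.** *Let $\mathcal N$ be non-extremal and $0<\varepsilon<2$. Then $N_k=e^{2kS_{\max}+o(k)}$ if and only if $(\star)$ holds. In particular:*

- *a Pauli channel with error distribution $p$ has $N_k=e^{2kH(p)+o(k)}$;*
- *the completely depolarizing channel with $2\le d_{\rm out}\le d_{\rm in}$ has $N_k=(d_{\rm in}d_{\rm out})^{2k+o(k)}$.*

*Proof.* Under $(\star)$ we have $C_{1/2}=C_{1/4}=S_{\max}$. Otherwise $C_{1/4}<S_{\max}$ by compactness. In both examples $S$ is concave and invariant under the Weyl group, so it is maximized at $I/d_{\rm in}$. There $g\le0$, and $S$ is the entropy of the Choi state. If $p$ is a point mass, the claim follows from Thm. 3.4. ∎

**Corollary 4.4.** *Fix $\mathcal N$ and $0<\varepsilon<2$. If $\mathcal N$ is isometric, then $N_k=O(k)$. Otherwise $N_k^*=e^{\Omega(k)}$.*

*Proof.* The first claim is Thm. 3.4. If $d_E\ge2$, then $S(I/d_{\rm in})>0$, and Thm. 4.1 covers the non-extremal case. In the extremal case, suppose that $I(R:E)=0$ at $I/d_{\rm in}$. Then $\mathcal N^c$ is constant, so every $K_a^\dagger K_b$ is a multiple of $I$, contradicting Choi's theorem. Hence $C_1>0$, and Thm. 3.3 applies. ∎

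## 5 Conclusion and open problems

The cost of certifying consecutive uses of a channel is governed by what its environment can learn. It is linear in $k$ for an ideal gate and exponential for every non-isometric channel. We found the exponent for all extremal channels and, with incoherent testers, for all non-extremal channels satisfying $(\star)$.

Two gaps remain. When $(\star)$ fails, we know the incoherent exponent of a non-extremal channel only within a factor $3/2$, and we do not know whether it has a single-letter formula. We also do not know the exponent of general testers for non-extremal channels, even for Pauli channels. It would further be useful to have bounds that are uniform as the noise strength tends to zero.

## A Deferred proofs for Algorithm 1

### A.1 Proof of Lemma 3.1

**Choice of the input.** By the minimax theorem, $C_\theta=\min_{\vartheta\in[0,\theta]}\max_\rho(S-\vartheta g)$. By continuity, we can pick $\vartheta\in(0,\theta]$ with $c_0:=\max(S-\vartheta g)\le C_\theta+\eta/3$. Let $\rho_0$ attain $c_0$.

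For a state $\nu$, put $\rho_t=(1-t)\rho_0+t\nu$. Nonnegativity of relative entropy and convexity of $g$ give
$$c_0\ge S(\rho_t)-\vartheta g(\rho_t)\ge(1-t)c_0+t\big[-\operatorname{Tr}\mathcal N^c(\nu)\log\mathcal N^c(\rho_t)-\vartheta g(\nu)\big].$$
So the bracket is at most $c_0$ for all $t\in(0,1]$. Taking $\nu=I/d_{\rm in}$ and $t\to0$ shows that $\mathcal N^c(\rho_0)>0$. We may then let $t\to0$ for every $\nu$.

Mix $\rho_0$ with a little of $I/d_{\rm in}$ to get $\rho>0$ with $\sigma:=\mathcal N^c(\rho)\ge e^{-\eta/3}\mathcal N^c(\rho_0)$. Since the logarithm is operator monotone, every pure state $\nu_{AR}$ satisfies
$$D\big(\mathcal N^c(\nu_{AR})\,\|\,\sigma^{1/\vartheta}\otimes\nu_R\big)=-g(\nu_A)-\tfrac1\vartheta\operatorname{Tr}\mathcal N^c(\nu_A)\log\sigma\le\frac{C_\theta+2\eta/3}{\vartheta}.$$

**A Rényi bound.** We use the divergence $D_q$ of Fact D.3. Up to an isometry on $R$, we have $\mathcal N^c(\nu_{AR})=\nu_R^{1/2}J\nu_R^{1/2}$, where $J$ is the unnormalized Choi matrix of $\mathcal N^c$. The corresponding $D_q$ depends on $\nu$ only through $\nu_R^{1/2q}J\nu_R^{1/2q}$, so it is continuous in $\nu_R$. By Dini's theorem it converges uniformly to $D$ as $q\downarrow1$.

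Hence there is $q>1$ with $s:=\frac{q-1}{q\vartheta}<1$ and
$$D_q\big(\mathcal N^c(\nu_{AR})\,\|\,\sigma^{1/\vartheta}\otimes\nu_R\big)\le(C_\theta+\eta)/\vartheta.\tag{1}$$
By purification and data processing, (1) also holds for all mixed $\nu_{AR}$ and all $R$.

**Induction.** This step is the chain-rule argument of [DFR20]; see also [CMW16]. Let $Q_j=\operatorname{Tr}(\sigma_j^{-s/2}\omega_j\sigma_j^{-s/2})^q$. Take $R=E^{\otimes(j-1)}$, and let $\omega_{AR}$ be the joint state of $R$ and the $j$-th input. Put
$$X_{AR}=\sigma_{j-1}^{-s/2}\omega_{AR}\sigma_{j-1}^{-s/2},\qquad\nu_{AR}=X_R^{\frac{q-1}2}X_{AR}X_R^{\frac{q-1}2}\big/Q_{j-1}.$$
Then $\nu_R=X_R^q/Q_{j-1}$ is a state, and $\nu_R^{\frac{1-q}{2q}}\nu_{AR}\nu_R^{\frac{1-q}{2q}}=Q_{j-1}^{-1/q}X_{AR}$. So the left side of (1) equals $\frac1{q-1}\log(Q_j/Q_{j-1})$.

It follows that $Q_j^{1/q}\le e^{js(C_\theta+\eta)}$. The lemma follows because $q=1/(1-\vartheta s)\le p$. ∎

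### A.2 Upper bound in Theorem 3.3

Fix $\eta>0$ and take $\rho,s$ from Lem. 3.1 with $\theta=1$. The lemma then says that $D_p(\omega_j\|\sigma_j)\le j(C_1+\eta)$. By data processing, for $0\le G\le I$ and $j\le k$,
$$\operatorname{Tr}G\omega_j\le\big(e^{k(C_1+\eta)}\operatorname{Tr}G\sigma_j\big)^s.\tag{2}$$
Let $\delta$ be the probability that one run of Alg. 1 rejects $\mathbf W$. We show that, for large $k$, $\delta\le e^{-k(C_1+2\eta)}$ implies $d_{\rm st}<\varepsilon$. Then $\lceil2e^{k(C_1+2\eta)}\rceil$ runs suffice.

**Decomposition of a step.** The map $K\mapsto K\varphi$ is a linear bijection from operators $A\to B$ onto $B\otimes R$. We can therefore write
$$W_j=Y_jV+W_j^\perp,\qquad Y_j:E\otimes F_{j-1}\to F_j,\qquad\Gamma W_j^\perp(\varphi\otimes f)=0\ \text{ for all }f.\tag{3}$$
Define $\Lambda_j\ge0$ on $F_{j-1}$ by $\langle f,\Lambda_jf\rangle=\|W_j^\perp(\varphi\otimes f)\|^2$. This is the probability that check $j$ fails when the memory is in state $f$.

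Let $\kappa=\operatorname{Tr}\rho^{-1}$. Expand $z=\sum_x|x\rangle\otimes z_x$ in an eigenbasis of $\rho$. Then
$$\|W_j^\perp z\|\le\sum_x\rho_x^{-1/2}\langle z_x,\Lambda_jz_x\rangle^{1/2}\le\kappa^{1/2}\langle z,(I\otimes\Lambda_j)z\rangle^{1/2}.\tag{4}$$

**Use of extremality.** By Choi's theorem, the map $X\mapsto V^\dagger(I_B\otimes X)V$ is injective on operators on $E$. Let $c\ge1$ be the completely bounded norm of a linear left inverse. Set $\xi=\varepsilon/20$ and $\tau=\xi/(4ck)$.

Let $P_j$ be the spectral projector of $\Lambda_j$ on $[0,\tau^2/\kappa]$, and let $P_j^\perp=I-P_j$. By (4), $\|W_j^\perp P_j\|\le\tau$. Therefore
$$V^\dagger P_j(Y_j^\dagger Y_j-I)P_jV=P_j\big[(W_j-W_j^\perp)^\dagger(W_j-W_j^\perp)-I\big]P_j$$
has norm at most $3\tau$. Applying the left inverse gives $\|Y_jP_j\|^2\le1+3c\tau$.

Define $L_0=1$ and $L_j=Y_j(I_E\otimes P_jL_{j-1}):E^{\otimes j}\to F_j$. Then $\|L_j\|\le(1+2c\tau)^k\le1+\xi$. Put $\tilde W_j=Y_jVP_j$, so that
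$$\|\tilde W_j\|\le1+\tau,\qquad W_j-\tilde W_j=W_j^\perp P_j+W_jP_j^\perp.\tag{5}$$
Running any user against $\tilde W_1,\dots,\tilde W_j$ produces the vector $L_j\psi_j$.

**What the test certifies.** Let $\Psi_j^0$ and $\psi_j^0$ be the actual and ideal vectors for the user of Alg. 1, with its measurements deferred to the end. The environment marginal of $\psi^0_j$ is $\sigma_j$.

Check $j$ fails with probability $\langle\Psi^0_{j-1},\Lambda_j\Psi^0_{j-1}\rangle\le\delta$. With $\alpha=\sqrt{\kappa\delta}/\tau$, this gives
$$\|P_j^\perp\Psi^0_{j-1}\|\le\alpha,\qquad\|W_j^\perp P_j(\varphi\otimes\Psi_{j-1}^0)\|\le\sqrt\delta\le\alpha .$$
Replace the $W_i$ by the $\tilde W_i$ one at a time, starting from the last. By (5) and $(1+\tau)^k\le2$, we get $\|\Psi_j^0-L_j\psi_j^0\|\le4j\alpha$. Hence $\|P_j^\perp L_{j-1}\psi_{j-1}^0\|\le4k\alpha$.

The operator $G_j=\frac14L_{j-1}^\dagger P_j^\perp L_{j-1}$ therefore satisfies $0\le G_j\le I$ and $\operatorname{Tr}G_j\sigma_{j-1}\le4k^2\alpha^2$.

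**An arbitrary user.** Now replace the $W_i$ by the $\tilde W_i$ starting from the first. By (5) and (2),
$$\|\Psi_k-L_k\psi_k\|\le\sum_{j=1}^k\Big(2\tau+2\sqrt{\operatorname{Tr}G_j\omega_{j-1}}\Big)\le\frac\xi2+2k\Big(\frac{4k^2\kappa}{\tau^2}e^{-k\eta}\Big)^{s/2}.$$
For large $k$ this is at most $\xi$, uniformly over devices and users. Lem. D.1 gives $d_{\rm st}\le10\xi<\varepsilon$. ∎

### A.3 Upper bound in Theorem 3.4

Use Alg. 1 with $\rho=I/d_{\rm in}$. Here $E=\mathbb C$, so (3) reads $W_j=V\otimes Y_j+W_j^\perp$. Put $f_0=1$ and $f_j=Y_jf_{j-1}$.

After $j$ passed checks, the unnormalized state is $(V\varphi)^{\otimes j}\otimes f_j$. Thus $\|f_j\|\le1$, and the first failure occurs at step $j$ with probability $\delta_j=\|W_j^\perp(\varphi\otimes f_{j-1})\|^2$. A run rejects with probability $\delta=\sum_j\delta_j$.

Every state on $A$ is at most $d_{\rm in}\rho$. Hence $\|W_j^\perp(\chi\otimes f_{j-1})\|^2\le d_{\rm in}\delta_j$ for each unit vector $\chi\in A\otimes T_j$. Replacing $W_j$ by $V\otimes Y_j$, starting from the first step, gives for every user
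$$\|\Psi_k-\psi_k\otimes f_k\|\le\sum_j\sqrt{d_{\rm in}\delta_j}\le\sqrt{kd_{\rm in}\delta}.$$
By Lem. D.1, an $\varepsilon$-far device has $\delta\ge\varepsilon^2/(100kd_{\rm in})$. So $O(kd_{\rm in}/\varepsilon^2)$ runs suffice. ∎

## B Lower bounds

### B.1 Proof of Lemma 3.2

Write $S=S(\rho)$, $g=g(\rho)$ and $\eta'=\eta/8$. We split the $n$ steps into $\ell$ blocks of length $\ell$.

**Typical subspaces.** Let $P_B$ be the spectral projector of $\mathcal N(\rho)^{\otimes\ell}$ on eigenvalues at least $e^{-\ell(H(\mathcal N(\rho))+\eta')}$. Its range $B'$ has dimension $b\le e^{\ell(H(\mathcal N(\rho))+\eta')}$. Let $P_E$ be the spectral projector of $\mathcal N^c(\rho)^{\otimes\ell}$ on eigenvalues at most $e^{-\ell(S-\eta')}$. By Hoeffding's inequality, the output of $V^{\otimes\ell}$ on $\rho^{\otimes\ell}$ fails the projector $P=P_B\otimes P_E$ with probability $e^{-\Omega(\ell)}$.

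The state $\rho^{\otimes\ell}$ is a mixture of maximally mixed states on the type classes of its eigenbasis. Let $\pi$ be the one of largest weight, with support $A'$ of dimension $a$. Then $\pi\le(\ell+1)^{d_{\rm in}}\rho^{\otimes\ell}$ and $a=e^{\ell H(\rho)+o(\ell)}$.

So on input $\pi$ the projector $P$ fails with probability $\zeta=e^{-\Omega(\ell)}$. Moreover, for large $\ell$,
$$\tilde\pi:=\operatorname{Tr}_{B^{\otimes\ell}}\big[PV^{\otimes\ell}\pi V^{\dagger\otimes\ell}P\big]\le e^{-\ell(S-2\eta')}I .$$

**The user.** Let $u=2\lceil b/a\rceil$, and draw independent Haar-random isometries $O_1,\dots,O_\ell:B'\to A'\otimes\mathbb C^u$. The user starts with a fixed unit vector of $B'$. In block $i$ it applies $O_i$, stores the factor $\mathbb C^u$, sends the $\ell$ input systems, and collects the $\ell$ outputs for the next block. On the complement of $B'$ it applies a fixed isometry into an orthogonal part of its memory.

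Let $\psi$ be the final vector. Let $\phi$ be the vector obtained by inserting $P$ after every block, and let $\tilde\omega$ be its marginal on $E^{\otimes n}$. Averaged over $O_i$, the input of block $i$ in $\phi$ is proportional to $\pi$. Hence $\mathbb E\|\psi-\phi\|\le\ell\sqrt\zeta$.

The user's part of $\phi$ lies in $B'\otimes(\mathbb C^u)^{\otimes\ell}$. So for large $\ell$,
$$\operatorname{rank}\tilde\omega\le r:=bu^\ell\le e^{n(g_++3\eta')}.$$

**Moments.** Let $X\ge0$ act on $B'^{\otimes2}$ and any further system. Let $\Pi_\pm$ denote the projectors on the symmetric and antisymmetric subspaces of the relevant doubled space. By Schur's lemma and $au\ge2$,
$$\mathbb E\,O_i^{\otimes2}XO_i^{\dagger\otimes2}=\sum_\pm\frac{\Pi_\pm}{\operatorname{Tr}\Pi_\pm}\otimes\operatorname{Tr}_{B'B'}(\Pi_\pm X)\le\frac{4I}{(au)^2}\otimes\operatorname{Tr}_{B'B'}X .$$
Induction over the blocks gives
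$$\mathbb E\,\tilde\omega=\tilde\pi^{\otimes\ell},\qquad\mathbb E\,\tilde\omega^{\otimes2}\le4^\ell(\tilde\pi^{\otimes\ell})^{\otimes2}.\tag{6}$$

**The family.** Round each nonzero eigenvalue of $\tilde\omega$ down to an integer power of $1+1/\ell$, and delete those below $1/(\ell r)$. At most $K=O(\ell^3)$ values remain possible. Delete also each eigenspace of total weight below $1/(\ell K)$.

Each of these three operations loses trace at most $1/\ell$. The result is $\hat\omega=\sum_w\lambda_wQ_w\le\tilde\omega$, where the projectors $Q_w$ are mutually orthogonal, with ranks $r_w$, and
$$\lambda_w\ge\frac1{\ell r},\qquad r_w\lambda_w\ge\frac1{\ell K}.$$
Changing the Schmidt coefficients of $\phi$ accordingly gives a vector $\hat\phi$ with $\|\phi-\hat\phi\|^2\le3/\ell$.

Let $\{v_i\}$ be the union of Haar-random orthonormal bases of the ranges of the $Q_w$. The Schmidt coefficients of $\hat\phi$ are constant on each range. So $\hat\phi$ is a linear combination of vectors $v_i\otimes v_i'$, for some orthonormal family $\{v_i'\}$ on the user's side. Measuring this family, the user fails to guess an index $i$ with probability at most $\|\psi-\hat\phi\|^2$. This proves the first property.

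Next, $\sum_iv_iv_i^\dagger\le\ell r\,\tilde\omega$. Averaging over the bases only,
$$\mathbb E\sum_i(v_iv_i^\dagger)^{\otimes2}\le\sum_w\frac2{r_w}Q_w^{\otimes2}\le2\ell^2Kr\,\tilde\omega^{\otimes2}.$$
The other two properties follow from (6) and the bounds on $r$ and $\tilde\pi$. ∎

In the next two subsections, take $\ell=\lfloor\sqrt k\rfloor-1$ and $n=\ell^2$, so that $k-n=\Theta(\sqrt k)$. Each hard device applies $V$ during the first $n$ steps, keeps the environments, and then measures them as in Lem. 3.2. After the outcome $\perp$ it continues with $\mathcal N$. The random parameters of the device are drawn once and are the same in all runs.

### B.2 Lower bound in Theorem 3.3

Let $\rho$ attain $C_1$. Fix a channel $\mathcal M\ne\mathcal N$, which exists because $d_{\rm out}\ge2$. After an outcome other than $\perp$, the device applies $\mathcal M$ in each remaining step.

The user of Lem. 3.2 triggers this with probability $1-o(1)$. It can then distinguish $\mathcal M$ from $\mathcal N$ with error $o(1)$ in the remaining steps. So the device is $\varepsilon$-far with probability $1-o(1)$.

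Compare it with the device that performs the same measurement but ignores the result, which satisfies $H_0$. For any general tester, the two devices give the same probability to each verdict jointly with the event that all outcomes are $\perp$. So the acceptance probabilities differ by at most the probability, under $H_0$, that some outcome is not $\perp$.

Under $H_0$ the measurements can be deferred to the end, and the measured states do not depend on $\{v_i\}$. With $N$ runs, the average difference is therefore at most $Ne^{-n(C_1-\eta)}$. Correctness requires it to be at least $1/3-o(1)$. Since $n/k\to1$ and $\eta$ is arbitrary, $\liminf\frac1k\log N_k^*\ge C_1$. ∎

### B.3 Proof of Theorem 4.1

**Construction.** Let $\rho$ attain $C_{1/2}$, and write $\mathcal N=\frac12(\mathcal N_++\mathcal N_-)$ with $\mathcal N_+\neq\mathcal N_-$. For each $i$, draw an independent uniform string $z_i\in\{\pm1\}^{k-n}$. After outcome $i$, the device applies $\mathcal N_{z_{i,t}}$ at step $n+t$.

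There are a state $\nu$ and a bounded observable $O$ with $\operatorname{Tr}O\mathcal N_\pm(\nu)=\operatorname{Tr}O\mathcal N(\nu)\pm c$ and $c>0$. The user guesses $i$, feeds $\nu$ in the remaining steps, and measures $O$ with outcomes $o_t$. It then averages $z_{i,t}(o_t-\operatorname{Tr}O\mathcal N(\nu))$ over $t$. This average concentrates at $0$ for the ideal device, and at $c$ for our device when the guess is right. So the device is $\varepsilon$-far with probability $1-o(1)$.

**Incoherent testers.** Fix an experiment. Let $p$ be its outcome distribution under $H_0$, and let $\chi_y$ be the conditional state of $E^{\otimes n}$ given the outcome $y$. Neither depends on $\{v_i\}$.

Let $p(y,i\,|\,z)$ be the joint probability of $y$ and the device outcome $i$ when the string $z$ is used. Uniform signs reproduce $\mathcal N$, so
$$\mathbb E_z\,p(y,i\,|\,z)=p(y)\langle v_i,\chi_yv_i\rangle,\qquad0\le p(y,i\,|\,z)\le2^{k-n}p(y)\langle v_i,\chi_yv_i\rangle .$$
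Let $q$ be the outcome distribution for our device. It vanishes wherever $p$ does, and
$$q(y)-p(y)=\sum_i\big[p(y,i\,|\,z_i)-\mathbb E_zp(y,i\,|\,z)\big].$$
Given $\{v_i\}$, these terms are independent and centered. Using $(\sqrt p-\sqrt q)^2\le(q-p)^2/p$, we obtain
$$\mathbb E\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\le2^{k-n}\sum_yp(y)\,\mathbb E\sum_i\langle v_i,\chi_yv_i\rangle^2\le2^{k-n}e^{-n(2C_{1/2}-\eta)}.$$
The last step is the third property of Lem. 3.2, tested against $\chi_y^{\otimes2}$. Lem. D.2 gives the first claim.

**General testers.** Compare our device with the one that draws a fresh sign string in each run, which satisfies $H_0$. After averaging over the $z_i$, the two give the same probability to each verdict jointly with any sequence of device outcomes in which no index $i$ repeats.

Under $H_0$, the joint state of the environments of two runs does not depend on $\{v_i\}$. So a repetition has average probability at most $N^2e^{-n(2C_{1/2}-\eta)}$. This must be at least $1/3-o(1)$, which gives the second claim. ∎

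### B.4 Lower bound in Theorem 3.4

Draw independent uniform $x_j\in[d_{\rm in}]$ and $z_j\in\{\pm1\}$. Let step $j$ apply $W_j=V\exp(\mathrm iz_j\beta|x_j\rangle\langle x_j|)$, with $\beta=2\varepsilon/k$.

Consider a user with a control qubit in the state $|+\rangle$. At step $j$ it feeds $|x_j\rangle$ in the branch selected by $z_j$, and another basis vector in the other branch. It accumulates the relative phase $k\beta$. Hence $d_{\rm st}\ge2\sin\varepsilon\ge\varepsilon$.

This device has no hidden memory, so each user ends with a pure state $\Psi_k$. Since $\mathbb EW_j=\big(1-\frac{1-\cos\beta}{d_{\rm in}}\big)V$, independence gives, for any fixed user,
$$\mathbb E\|\Psi_k-\psi_k\|^2=2-2\Big(1-\frac{1-\cos\beta}{d_{\rm in}}\Big)^k\le\frac{4\varepsilon^2}{kd_{\rm in}}.$$
Every measurement satisfies $\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le\|\Psi_k-\psi_k\|^2$. Lem. D.2 concludes the proof. ∎

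## C Analysis of Algorithm 2: proof of Theorem 4.2

Fix $\eta>0$ and set
$$M=e^{k(C_{1/4}+2\eta)},\quad m=\lfloor k\log_2d_E\rfloor+1,\quad L=m(1+d_{\rm in}d_{\rm out}),\quad\xi=\frac{\varepsilon}{20k},\quad\delta=\frac\xi{2m}.$$
The size $r$ ranges over $1,2,4,\dots,2^{m-1}$, and $M_r=r^{1/4}M$. We show that $M^2\operatorname{poly}(k)$ runs suffice for large $k$.

### C.1 Probes as matrices

Let $\mathcal X_j=(\mathbb C^{d_{\rm in}}\otimes\mathbb C^{d_{\rm out}})^{\otimes j}$. A device defines a linear map $\mathsf W_j:\mathcal X_j\to F_j$ by
$$\mathsf W_j|x_1y_1\cdots x_jy_j\rangle=\langle y_j|W_j|x_j\rangle\cdots\langle y_1|W_1|x_1\rangle .$$
Let $\mathsf V_j$ be this map for the ideal device, and put $\Delta_j=\mathsf W_j^\dagger\mathsf W_j-\mathsf V_j^\dagger\mathsf V_j$.

View $\Psi_j$ as a matrix with rows indexed by the hidden memory and columns by the user's registers. Then $\Psi_j=\mathsf W_jX_j$, where $X_j$ depends only on the user. Explicitly, $X_0=1$ and $X_j=\operatorname{ext}_j(X_{j-1})$, where
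$$\operatorname{ext}_j(X)=\sum_{x,y}(X\otimes|xy\rangle)\,\big(|y\rangle\langle x|U_{j-1}\big)^{\top}.$$
The right factors are contractions. For every matrix $X$ of the right shape, $\mathsf W_j\operatorname{ext}_j(X)$ is the image of the vector $\mathsf W_{j-1}X$ under the isometry $W_jU_{j-1}$. So, for every device,
$$\|\mathsf W_j\operatorname{ext}_j(X)\|_2=\|\mathsf W_{j-1}X\|_2.\tag{7}$$
The user's state is the transpose of $X_j^\dagger\mathsf W_j^\dagger\mathsf W_jX_j$. Hence $d_{\rm st}=\sup\|X_k^\dagger\Delta_kX_k\|_1$, the supremum being over users.

A probe of length $j$ and size $r$ is a matrix $X=X_jO$, where $O$ is a contraction with $r$ columns. If $X$ is a probe, then so is $X\otimes|xy\rangle$: feed $|x\rangle$ at the next step and project the output on $\langle y|$.

### C.2 Choice of the probes

Take $\sigma_j$ and $s$ from Lem. 3.1 with $\theta=1/4$. For a probe $X$ of length $j$ and size $r$, the operator $\omega_X=\mathsf V_jXX^\dagger\mathsf V_j^\dagger$ has rank at most $r$ and is at most $\omega_j$. By Hölder's inequality,
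$$\operatorname{Tr}\sigma_j^{-s}\omega_X\le r^{s/4}e^{ks(C_{1/4}+\eta)}.$$
Let $\Pi$ be the spectral projector of $\sigma_j$ on eigenvalues at least $1/M_r$. It has rank at most $M_r$, and $\operatorname{Tr}(I-\Pi)\omega_X\le e^{-ks\eta}\le\delta^2$ for large $k$.

We now use a regularized Kiefer–Wolfowitz design [KW60]. Let $\lambda=\delta^2/M_r$, and let $\Sigma$ maximize $\log\det(\lambda I+\Sigma)$ over the closed convex hull of these $\omega_X$. The optimality condition gives, for every such probe,
$$\operatorname{Tr}(\lambda I+\Sigma)^{-1}\omega_X\le\operatorname{Tr}(\lambda I+\Sigma)^{-1}\Sigma\le\operatorname{Tr}\Pi+\frac{\operatorname{Tr}(I-\Pi)\Sigma}\lambda\le2M_r .$$
By continuity, we may replace $\Sigma$ by a nearby finite mixture $\mathbb E_{X\sim\mu_{j,r}}\omega_X$ and keep the bound
$$\operatorname{Tr}(\lambda I+\Sigma)^{-1}\omega_X\le3M_r.\tag{8}$$

For $1\le j\le k$, the family $\mathcal F_j$ consists of the $\mu_{j,r}$ and of the images of the $\mu_{j-1,r}$ under the maps $X\mapsto X\otimes|xy\rangle$. It has $L$ members, counted with multiplicity. For a distribution $\mu$, let $\mathsf B_\mu$ be the horizontal concatenation of the matrices $\sqrt{\mu(X)}\,X$.

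Call a matrix $Y$ *covered at time $j$* if $Y=\sum_{\mu\in\mathcal F_j}\mathsf B_\mu Z_\mu$, where for each $\mu$ of size $r$,
$$\|Z_\mu\|_2^2\le3M_r,\qquad\|Z_\mu\|^2\le\frac{3M_r}{\delta^2r}.\tag{9}$$

**Lemma C.1.** *For every user there are matrices $\hat X_0,\dots,\hat X_k$ with $\|\mathsf V_j(X_j-\hat X_j)\|_2\le\xi$. For $j\ge1$, both $\hat X_j$ and $\hat X_j-\operatorname{ext}_j(\hat X_{j-1})$ are covered at time $j$.*

*Proof.* The matrix $\mathsf V_jX_j$ has $2$-norm $1$ and rank at most $d_E^k<2^m$. Order its right singular vectors by decreasing singular value. Let $O_r$ have as its columns those numbered $r,\dots,2r-1$, padded with zero columns if necessary. Then $\mathsf V_jX_j=\sum_r\mathsf V_jX_jO_rO_r^\dagger$, and the probe $X=X_jO_r$ satisfies $\|\mathsf V_jX\|^2\le1/r$.

Write $\mathsf B=\mathsf B_{\mu_{j,r}}$, so that $\Sigma=\mathsf V_j\mathsf B\mathsf B^\dagger\mathsf V_j^\dagger$. Put $Z'=\mathsf B^\dagger\mathsf V_j^\dagger(\lambda I+\Sigma)^{-1}\mathsf V_jX$. By (8),
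$$\|Z'\|_2^2\le3M_r,\qquad\|\mathsf V_j(X-\mathsf BZ')\|_2^2=\|\lambda(\lambda I+\Sigma)^{-1}\mathsf V_jX\|_2^2\le3\lambda M_r=3\delta^2 .$$

Let $Q$ project on the right singular vectors of $Z'$ whose squared singular value exceeds $3M_r/(\delta^2r)$. Its rank is at most $\delta^2r$. The matrix $Z_r=Z'(I-Q)$ satisfies (9), and
$$\|\mathsf V_j(X-\mathsf BZ_r)\|_2^2\le3\delta^2+\|\mathsf V_jXQ\|_2^2\le4\delta^2 .$$

Set $\hat X_j=\sum_r\mathsf B_{\mu_{j,r}}Z_rO_r^\dagger$. The error is at most $2m\delta=\xi$. The covering claims follow from the formula for $\operatorname{ext}_j$, because right multiplication by a contraction preserves (9). ∎

### C.3 Soundness

Draw $j,\mu,\mu'$ and independent probes $X\sim\mu$, $X'\sim\mu'$ as in Alg. 2. Let $\bar r$ be the larger of the two sizes, and define
$$\beta^2=\frac{\|X'^\dagger\Delta_jX\|_2^2}{\sqrt{\bar r}}\in[0,4],\qquad\gamma=\frac{\xi^4\delta^2}{9kL^6M^2}.$$

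**Lemma C.2.** *If $\mathbb E\beta^2\le\gamma$, then $d_{\rm st}<\varepsilon$.*

*Proof.* Each triple $(j,\mu,\mu')$ has probability $1/(kL^2)$. Therefore
$$\|\mathsf B_{\mu'}^\dagger\Delta_j\mathsf B_\mu\|_2^2=\sqrt{\bar r}\;\mathbb E[\beta^2\mid j,\mu,\mu']\le\sqrt{\bar r}\,kL^2\gamma .$$
Let $Y$ be covered at time $j$, and expand $Y^\dagger\Delta_jY$ into $L^2$ terms. In each term apply Hölder's inequality, using the operator norm in (9) for the coefficient of larger size and the $2$-norm for the other. This gives
$$\|Y^\dagger\Delta_jY\|_1\le\sum_{\mu,\mu'}\bar r^{1/4}L\sqrt{k\gamma}\cdot\frac{3M_{\bar r}}{\delta\sqrt{\bar r}}=\frac{3L^3M\sqrt{k\gamma}}\delta=\xi^2.\tag{10}$$

Fix a user and put $Y_j=\hat X_j-\operatorname{ext}_j(\hat X_{j-1})$. Lem. C.1 and (7), applied to the ideal device, give $\|\mathsf V_jY_j\|_2\le2\xi$. By (10), $\|\mathsf W_jY_j\|_2^2\le5\xi^2$. Applying (7) to the unknown device now gives
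$$\|\mathsf W_j(X_j-\hat X_j)\|_2\le\|\mathsf W_{j-1}(X_{j-1}-\hat X_{j-1})\|_2+3\xi .$$
Since $\mathsf W_0=\mathsf V_0$, we conclude that $\|\mathsf W_k(X_k-\hat X_k)\|_2\le4k\xi\le1$.

If $\|\Phi\|_2=1$ and $\|\Phi-\hat\Phi\|_2\le x\le1$, then $\|\Phi^\dagger\Phi-\hat\Phi^\dagger\hat\Phi\|_1\le3x$. Use this for both devices, and use (10) for $\hat X_k$:
$$\|X_k^\dagger\Delta_kX_k\|_1\le12k\xi+3\xi+\xi^2\le16k\xi=0.8\,\varepsilon .\qquad∎$$

### C.4 Number of runs

Given probes $X,X'$ of sizes $r,r'$, run their users in equal superposition on the direct sum of their memories. After $j$ steps, apply the direct sum of their contractions as a filter, and output a flag if the filter fails. This produces a state of dimension $r+r'+1\le3\bar r$. One of its blocks is the transpose of $\frac12X'^\dagger\mathsf W_j^\dagger\mathsf W_jX$.

Under $H_0$ this state is known. In general its $2$-norm distance from the known state is at least $\frac12\beta\bar r^{1/4}$. By Fact D.4, for $b^2\le2$ there is a test using $O(b^{-2}\log(1/\zeta))$ runs that accepts under $H_0$ and rejects when $\beta>b$, with error at most $\zeta$.

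We combine these tests by Levin's work-investment strategy (see [Gol17]). Let $J=\lceil\log_2(8/\gamma)\rceil$. For each $i\in[J]$, draw $\lceil48J2^{-i}/\gamma\rceil$ independent pairs of probes and test each with $b^2=4\cdot2^{-i}$. Choose $\zeta$ so that the error probabilities of all the tests sum to $1/10$. The total number of runs is $O(J^3/\gamma)=M^2\operatorname{poly}(k)$.

Under $H_0$ all the tests accept with probability at least $9/10$. Under $H_1$, Lem. C.2 gives $\mathbb E\beta^2>\gamma$. The values $\beta^2\le4\cdot2^{-J}$ contribute at most $\gamma/2$ to this mean. So for some $i\in[J]$,
$$\mathbb P\big(4\cdot2^{-i}<\beta^2\le8\cdot2^{-i}\big)\ge\frac{2^i\gamma}{16J}.$$
Such a pair is drawn at level $i$ with probability at least $1-e^{-3}$. The algorithm therefore rejects with probability more than $2/3$. Letting $\eta\to0$ proves Thm. 4.2. ∎

## D Technical lemmas

**Lemma D.1.** *Let $\psi\in E'\otimes T$ and $\Psi\in F\otimes T$ be unit vectors. Suppose that $L:E'\to F$ satisfies $\|L\|\le1+\xi$ and $\|\Psi-L\psi\|\le\xi$. Then the marginals on $T$ satisfy $\|\Psi_T-\psi_T\|_1\le10\xi$.*

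*Proof.* We may assume $\xi\le1$. Let $\chi$ be the marginal of $L\psi$ on $T$. Then $\|\Psi_T-\chi\|_1\le3\xi$. Also $\chi\le(1+\xi)^2\psi_T$ and $\operatorname{Tr}\chi\ge(1-\xi)^2$, so $\|(1+\xi)^2\psi_T-\chi\|_1\le4\xi$. Finally, $(1+\xi)^2-1\le3\xi$. ∎

The next lemma is a version of the standard Hellinger bound for adaptive experiments.

**Lemma D.2.** *Let $\mathbf W$ be a random device that is $\varepsilon$-far with probability at least $1/2$. Suppose that, for every fixed experiment, the outcome distributions $p$ under $H_0$ and $q$ under $\mathbf W$ satisfy $\mathbb E\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le\gamma$. Then $N_k\ge c/\gamma$ for a universal $c>0$.*

*Proof.* Consider an incoherent tester with $N$ runs. Let $p_t,q_t$ be the two distributions for the experiment that it chooses in run $t$, and let $d_t=\sum_y(\sqrt{p_t(y)}-\sqrt{q_t(y)})^2$. Write $\mathbb E_0$ for expectation over the transcript under $H_0$. This transcript is independent of $\mathbf W$. So some $\varepsilon$-far device has $h:=\mathbb E_0\sum_td_t\le2N\gamma$. Fix such a device.

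Let $Z_t=\sqrt{q_t(y_t)/p_t(y_t)}-1$. Under $H_0$ and given the past, $Z_t$ has mean $-d_t/2$ and second moment at most $d_t$. Hence
$$\mathbb E_0\sum_tZ_t^2\le h,\qquad\mathbb E_0\Big|\sum_tZ_t\Big|\le\sqrt h+h/2 .$$
If $h$ is below a universal constant, both sums are at most $0.01$ in absolute value with probability at least $0.9$. On this event, the inequality $\log(1+z)\ge z-z^2$ shows that the likelihood ratio $\prod_t(1+Z_t)^2$ is at least $0.9$. The far device is then accepted with probability at least $0.9\,(2/3-0.1)>1/3$, a contradiction. ∎

We also use two published results.

**Fact D.3** ([MDS+13, Bei13]). *For a state $X$, an operator $Y\ge0$ whose support contains that of $X$, and $q>1$, let*
$$D_q(X\|Y)=\tfrac1{q-1}\log\operatorname{Tr}\big(Y^{\frac{1-q}{2q}}XY^{\frac{1-q}{2q}}\big)^q,$$
*with inverses taken on supports. This quantity does not increase when a channel is applied to both arguments. It decreases to $D(X\|Y)=\operatorname{Tr}X(\log X-\log Y)$ as $q\downarrow1$.*

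**Fact D.4** ([CLO22]). *Given a known state $\chi$ of dimension $d$, one can distinguish $\chi'=\chi$ from $\|\chi'-\chi\|_2>b$, with error probability at most $\zeta$, by non-adaptive single-copy measurements on $O(\sqrt d\,\log(1/\zeta)/b^2)$ copies of $\chi'$.*
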